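# A Bernstein–von Mises Theorem for Gaussian Process Synthetic Controls with Infinitely Many Factors and Unknown Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian synthetic controls take their credible intervals from a regression that is misspecified when outcomes follow a factor model. We show that these intervals can still be asymptotically exact. We study one treated unit, a Gaussian prior on the weights centered in the simplex, and a Gaussian process term with a nonparametric prior on its spectral density. The number of factors is unknown and may be infinite. The factors are stationary and weakly dependent on each side of the intervention, and their law may change at the intervention. The shocks are Gaussian, with unknown unit-specific spectral densities in a known smoothness class. Under overlap across units and periods, a moment condition and a bound on the prior scale, we prove a Bernstein–von Mises theorem for the average effect at the parametric rate. It suffices that the number of donors is at least proportional to the number of pre-treatment periods. The limiting variance is at most 17/16 of that of an oracle who observes the factors and knows the serial correlation. When the post-treatment period is at least proportional to the pre-treatment period, no estimator attains this rate in all such models with a donor pool of smaller order.

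## 1. Introduction

Synthetic controls (Abadie and Gardeazabal 2003, Abadie et al. 2010) impute the untreated path of one unit from a weighted combination of donors. An interval for the effect has to account for three things: the weights are fitted to noisy outcomes, the common factors may behave differently after the intervention, and the shocks are serially correlated. Bayesian implementations return an interval automatically. However, they model the treated unit by a regression on the donors, and under a factor model that regression is wrong. Their coverage therefore needs a separate argument.

Earlier work addresses parts of this problem. First, Ferman (2021) proves that synthetic controls recover the treated loadings when there are finitely many factors. Hirshberg (2021) and Arkhangelsky et al. (2021) obtain normal limits under conditions on the approximate rank and on the bias of oracle weights. Imbens and Viviano (2023) allow many factors if few of them are confounders, and Chernozhukov et al. (2018) handle serial correlation under stationarity. Second, in smooth nonparametric factor models, Athey and Imbens (2025) prove consistency and Deaner et al. (2025) obtain normal limits with many treated units. Third, Bayesian time series and Gaussian process models are proposed by Brodersen et al. (2015), Ben-Michael et al. (2023) and Gevorgyan et al. (2026). Posterior consistency for Bayesian panel methods is studied by Xu and Zhou (2025), Lee et al. (2026) and Bonander et al. (2026). The Bernstein–von Mises (BvM) theorems of Ray and van der Vaart (2020) and Breunig et al. (2024) concern many units with observed covariates.

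Our starting point is Martinez and Vives-i-Bastida (2022). They state a BvM theorem for Gaussian weights centered in the simplex. It assumes one factor, independent shocks of common variance, a working variance that converges to the true one, and a prior mean that already reproduces the treated loading. Their software adds a Gaussian process term, whose theory they leave open. We ask: *is the posterior of this larger model calibrated when neither the factor structure nor the serial correlation is known?*

Our first and main contribution is a positive answer, Theorem 4. Let $J$ be the number of donors and $T_0,T_1$ the numbers of periods before and after treatment. Assume Gaussian shocks with smooth spectra, stationary mixing factors on each side of the intervention, overlap, and a moment condition. Then a suitably scaled prior gives asymptotically exact credible intervals of length of order $\min(T_0,T_1)^{-1/2}$. This holds if $T_0=O(J)$, or if $T_1=O(J)$ and $T_0=o(JT_1)$. There is no rank condition, no condition on eigenvalue decay beyond finite variance, and no convex hull condition. The posterior needs no debiasing or variance correction. When $T_0=O(J)$, the posterior for the spectral density is in fact inconsistent (Theorem 3), and its error is exactly what makes the intervals correct.

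Our second contribution explains two features of this result. A donor pool of order $\min(T_0,T_1)$ is necessary for any estimator (Theorem 1). Weights fitted before treatment and confined to the simplex can miss the parametric rate with only six factors (Theorem 2).

The proofs borrow several ideas. Ridge regression across units is also ridge regression across periods (Ben-Michael et al. 2021, Shen et al. 2023). The time overlap condition asks for a Riesz representer, as in Hirshberg and Wager (2021). Lemma A.2 is a deterministic equivalent in the tradition of Silverstein and Bai (1995) and Hachem et al. (2007), proved by the Gaussian method of Pastur (2005). Jiang et al. (2016) analyze variance components in misspecified high-dimensional mixed models, which is related to Theorem 3.

Section 2 gives the factor model and the limits on frequentist inference. Section 3 gives the Bayesian model and the BvM theorem. Section 4 concludes, and the appendix contains all proofs.

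## 2. The Frequentist Synthetic Control

### 2.1. Synthetic control for a single unit

Unit 1 is treated after period $T_0$. Units $2,\dots,J+1$ are never treated. There are no spillovers and no anticipation. The target is
$$\bar\tau=\frac1{T_1}\sum_{t=T_0+1}^{T_0+T_1}\{Y_{1t}(1)-Y_{1t}(0)\},$$
and the effects may vary arbitrarily over time. The standard estimator replaces $Y_{1t}(0)$ by $\sum_j\hat w_jY_{jt}$, where $\hat w$ lies in the simplex $\Delta^J$ and is fitted before treatment. We write $n=\min(T_0,T_1)$ and $N=T_0+J+1$, and $|\cdot|$ is the Euclidean norm.

### 2.2. Linear factor model

Each unit has a latent type $U_i$, and
$$Y_{it}(0)=\sum_k\lambda_k(U_i)F_{tk}+\epsilon_{it}.$$
The sum may be finite or infinite, and it converges in probability.

For an even function $f(\omega)=\sum_{l\in\mathbb Z}c_l(f)e^{il\omega}$, let $\Gamma_f=(c_{t-t'}(f))_{t,t'}$ be its Toeplitz matrix. Let $\Gamma_f^\circ$ be the pre-treatment block. For $B\ge1$ define
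$$\|f\|=\sum_l(1+|l|)^2|c_l(f)|,\qquad \mathcal F(B)=\{f:\ \inf f\ge 1/B,\ \|f\|\le B\}.$$

The laws in the following assumptions do not change with the sample size.

**(A1) – factors**

- (a) The pre-treatment factors come from a strictly stationary $\ell^2$-valued process with $E|F_t|^2<\infty$ and summable maximal correlation ($\rho$-mixing) coefficients. The post-treatment factors come from another such process, with mean $\nu$.
- (b) Before treatment, $EF_{tk}F_{tl}=\sigma_k^21\{k=l\}$ with $\sigma_k>0$. For some $C$ and all $\theta\in\ell^2$, $E[(\theta'F_t)^2|F_t|^2]\le C\,E(\theta'F_t)^2$.
- (c) $0<\sum_k\nu_k^2/\sigma_k^2<\infty$.

**(A2) – units.** The types are independent. Donor types have law $P$, and the $\lambda_k$ are orthonormal in $L^2(P)$. The treated type has a law $P_1\ll P$.

**(A3) – idiosyncratic shocks.** Given the types, the $\epsilon_i$ are independent, centered, stationary Gaussian processes with spectral densities $f_i=f(U_i)\in\mathcal F(B)$. Types and shocks are independent of the factors.

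**(A4) – sample sizes.** $J,T_0\to\infty$, and either (a) $T_0=O(J)$, or (b) $T_1=O(J)$ and $T_0=o(JT_1)$.

Orthonormal loadings and uncorrelated factors are normalizations. Condition A1(c) is overlap in time, and $P_1\ll P$ is overlap across units. Both allow selection on unobservables. With finitely many factors, A1(c) holds for every $\nu\neq0$. The moment bound in A1(b) holds for bounded factors, for centered Gaussian factors, and for finitely many factors with fourth moments. In A4(a) the horizon $T_1$ is arbitrary and may equal one.

The model includes nonlinear factor models $Y_{it}(0)=m(U_i,V_t)+\epsilon_{it}$, through the singular value decomposition of $m$. Suppose that $m$ is bounded and measurable, and that the post-treatment law of $V_t$ has a square-integrable density with respect to its pre-treatment law. Then A1(b) holds, and the sum in A1(c) is finite by Bessel's inequality. No smoothness of $m$ is involved.

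### 2.3. The oracle variance

Let $\mathcal A$ be the set of vectors $a\in\mathbb R^{T_0+T_1}$ with $a_t=1/T_1$ for $t>T_0$. The error of a linear forecast of the post-treatment average is such a contrast applied to the untreated path.

Extend the pre-treatment factor process to all integers, and let $\mathsf S$ be the shift on its $L^2$ space. For a positive continuous $g$, the operator $A_g=g(\mathsf S)=\sum_lc_l(g)\mathsf S^l$ has spectrum between $\inf g$ and $\sup g$. Define
$$v_0(g)=\min_{a\in\mathcal A}a'\Gamma_ga,\qquad \Omega(g)=\min\{E[\rho A_g\rho]:\ E[\rho F_0]=\nu\},\qquad v(g)=v_0(g)+\frac{\Omega(g)}{T_0}.$$
The constraint is satisfied by $\rho=\sum_k\nu_kF_{0k}/\sigma_k^2$, so $\Omega(g)$ is finite. The function $v$ is increasing and homogeneous of degree one in $g$. It is of exact order $1/n$, uniformly over each class $\mathcal F(\cdot)$.

With finitely many factors, $v(f_1)$ is to first order the error variance of the best linear unbiased forecast made by an oracle who observes the factors and knows $f_1$. The term $v_0$ comes from the post-treatment shocks. The term $\Omega/T_0$ comes from estimating the treated loadings by generalized least squares. We call $v(f_1)$ the oracle variance in the infinite case as well.

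### 2.4. Inference

Two obstacles stand in the way of the oracle rate $n^{-1/2}$.

**Theorem 1 (Number of donors).** *Suppose $J\to\infty$ and $\liminf J/n=0$. For every sequence of estimators $\tilde\tau$ there is a model satisfying A1–A3 in which $\sqrt n(\tilde\tau-\bar\tau)$ is not bounded in probability. The model has Gaussian factors and loadings, white noise shocks, and an effect that is constant over time.*

The donors reveal the shift $\nu$ only in $J$ directions. The treated unit cannot reveal the others, because its own shift is confounded with the effect.

**Theorem 2 (Simplex weights).** *Suppose $J\asymp T_0\asymp T_1\to\infty$. Let $\hat w\in\Delta^J$ be any function of the pre-treatment data, and let $\tilde\tau=T_1^{-1}\sum_{t>T_0}(Y_{1t}-\sum_j\hat w_jY_{jt})$. There is a six-factor model satisfying A1–A3 in which $\sqrt n(\tilde\tau-\bar\tau)$ is not bounded in probability.*

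Overlap places the treated unit near the donors, but it need not place it inside their convex hull. We therefore center the prior in the simplex and allow the weights to leave it.

## 3. The Bayesian Synthetic Control

### 3.1. Bayesian Inference

We treat $\{Y_{1t}(0)\}_{t>T_0}$ as missing data. A working model describes the untreated path of unit 1 given the donors' paths. It is updated with the pre-treatment outcomes of unit 1. Subtracting a posterior predictive draw of the missing average from the observed average gives a draw of $\bar\tau$. We write $\Pi(\cdot\mid\text{data})$ for this posterior and $\hat\tau$ for its mean. All sampling probabilities refer to A1–A3, and the working model is never assumed to be true.

### 3.2. Bayesian Model

Let $X$ be the matrix of donor outcomes over all periods, and let $y$ be the untreated path of unit 1. The working model is
$$y\mid X,w,h\sim N(Xw,\Gamma_h).$$
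The residual is a stationary Gaussian process with spectral density $h$, which includes the white noise term. The priors on $w$ and $h$ are independent.

**(B1) – weights.** $w\sim N(\mu,sI)$, where $\mu\in\Delta^J$ is nonrandom with $|\mu|^2=O(1/J)$, and $s=\kappa/N$ for a constant $0<\kappa<1/(2B^2)$.

**(B2) – Gaussian process.** The prior on $h$ is fixed, and its support in the supremum norm is $\mathcal H=\mathcal F(2B)$.

Equal weights are a valid choice of $\mu$. For B2, one can draw a degree from a law with unbounded support and then draw uniformly among the cosine polynomials of that degree in $\mathcal H$. Neither prior refers to the factors.

Integrating out $w$ gives $y\mid X,h\sim N(X\mu,C_h)$ with $C_h=\Gamma_h+sXX'$. Let $a_h$ attain
$$V(h)=\min_{a\in\mathcal A}a'C_ha.$$
By Gaussian conditioning, the posterior of $\bar\tau$ given $h$ is $N(\hat\tau_h,V(h))$, where
$$\hat\tau_h-\bar\tau=a_h'(y-X\mu).\tag{1}$$

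To describe the posterior of $h$, put $e_j(g)=s\operatorname{tr}\{\Gamma^\circ_{f_j}(\Gamma^\circ_g)^{-1}\}$ and define
$$g_*=f_1+s\sum_{j=2}^{J+1}\frac{e_j(g_*)}{(1+e_j(g_*))^2}\,f_j,\qquad h_*=f_1-s\sum_{j=2}^{J+1}\frac{f_j}{(1+e_j(g_*))^2}.\tag{2}$$
The first equation has a unique solution with $g_*\ge1/B$, as shown in the appendix.

**Theorem 3 (Posterior of the spectral density).** *Under A1–A4 and B1–B2, for every $\varepsilon>0$,*
$$\Pi\big(\sup_\omega|h(\omega)-h_*(\omega)|>\varepsilon\ \big|\ \text{data}\big)\overset p\to0.$$

When $T_0=O(J)$, $h_*$ stays a fixed distance below $f_1$. The reason is that uncertainty about $w$ brings the donors' shocks into the predictive distribution, and the Gaussian process gives up the corresponding variance at each frequency.

### 3.3. Bernstein–von Mises Result

Let $\mathcal G$ be generated by the types, the factors and the donors' outcomes, and put $v_*=v(g_*)$.

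**Theorem 4 (BvM).** *Under A1–A4 and B1–B2:*

1. $\big\|\Pi(\bar\tau\in\cdot\mid\text{data})-N(\hat\tau,v_*)\big\|_{TV}\overset p\to0$.
2. $\sup_x\big|\Pr\{(\hat\tau-\bar\tau)/\sqrt{v_*}\le x\mid\mathcal G\}-\Phi(x)\big|\overset p\to0$, *where $\Phi$ is the standard normal distribution function.*
3. $v_*\asymp1/n$, *and*
$$1\le\frac{v_*}{v(f_1)}\le1+\kappa^2B^4\frac{JT_0}{N^2}\le\frac{17}{16}.$$

**Corollary 4.1.** *Under the same assumptions, the equal-tailed $1-\alpha$ credible interval contains $\bar\tau$ with probability tending to $1-\alpha$, both unconditionally and, in probability, given $\mathcal G$. If $J/T_0\to0$ or $J/T_0\to\infty$, its length is asymptotic to that of the normal interval with the oracle variance.*

Two mechanisms drive the theorem. The first controls the bias. The contrast $a_h$ balances the donors' factor components with mean squared error $o_p(1/n)$, because finite variance leaves little mass in the factors too weak to be balanced. Overlap across units then transfers this balance to the treated unit.

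The second controls the variance. The posterior behaves as if the factors were observed and the noise had an effective spectral density $g_h$. At $h=h_*$, adding $tf_1$ to $h$ multiplies $g_h$ by $1+t$ to first order. The derivative of $V$ in the direction $f_1$ is therefore asymptotic to $V$ itself. That derivative is also the sampling variance.

If $T_0=O(T_1)$, Theorems 1 and 4 give a sharp threshold. Root-$n$ estimation in every model satisfying A1–A3 is possible if and only if $T_0=O(J)$, and in that case the posterior delivers it with correct coverage.

## 4. Conclusion

A Bayesian synthetic control with a learned Gaussian process term can give asymptotically exact intervals at the parametric rate without estimating the factors or their number. Its variance is within a factor 17/16 of the oracle variance, and its donor requirement cannot be improved in order when $T_0=O(T_1)$.

The result has limits. It is asymptotic for each fixed model and gives no uniform speed of convergence. It assumes Gaussian shocks and a known bound $B$, and it excludes trends and unit roots. The prior mean $\mu$ is held fixed. We do not know whether $T_0=o(JT_1)$ can be removed from A4(b).

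## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. *American Economic Review* 93.

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Ben-Michael, E., Arbour, D., Feller, A., Franks, A. and Raphael, S. (2023). Estimating the effects of a California gun control program with multitask Gaussian processes. *Annals of Applied Statistics* 17.

Ben-Michael, E., Feller, A. and Rothstein, J. (2021). The augmented synthetic control method. *JASA* 116.

Bonander, C., Lin, Q., Strömberg, U. and Blangiardo, M. (2026). Probabilistic causal panel analysis. arXiv:2610.36176.

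Breunig, C., Liu, R. and Yu, Z. (2024). Semiparametric Bayesian difference-in-differences. arXiv:2412.04605.

Brodersen, K., Gallusser, F., Koehler, J., Remy, N. and Scott, S. (2015). Inferring causal impact using Bayesian structural time-series models. *Annals of Applied Statistics* 9.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2018). A t-test for synthetic controls. arXiv:1812.10820.

Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *JASA* 116.

Gevorgyan, H., Kalogeropoulos, K. and Alexopoulos, A. (2026). Exchangeable Gaussian processes for staggered-adoption policy evaluation. arXiv:2602.21031.

Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability* 17.

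Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Imbens, G. and Viviano, D. (2023). Identification and inference for synthetic controls with confounding. arXiv:2312.00955.

Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Annals of Statistics* 44.

Lee, S., Lim, J., Kim, J. and Wang, X. (2026). Bayesian donor set selection in synthetic controls. arXiv:2607.08142.

Martinez, I. and Vives-i-Bastida, J. (2022). Bayesian and frequentist inference for synthetic controls. arXiv:2206.01779.

Pastur, L. (2005). A simple approach to the global regime of Gaussian ensembles of random matrices. *Ukrainian Mathematical Journal* 57.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Annals of Statistics* 48.

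Shen, D., Ding, P., Sekhon, J. and Yu, B. (2023). Same root different leaves. *Econometrica* 91.

Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.

Xu, Y. and Zhou, Q. (2025). Bayesian synthetic control with a soft simplex constraint. arXiv:2503.06454.

# Appendix

## A.1. Proof of Theorem 1

Choose a subsequence, indexed by $\ell$, with $J_\ell\ge2$ and $n_\ell/J_\ell\ge16^\ell$. Divide the factors into blocks, the $\ell$th of size $2J_\ell$, and put $\sigma_k^2=2^{-\ell}/(2J_\ell)$ in that block. All loadings and shocks are independent standard normal. The $F_{tk}$ are independent, $N(0,\sigma_k^2)$ before treatment and $N(\nu_k,\sigma_k^2)$ after it. Let the effect in every period be $\bar\tau=-\sum_k\lambda_k(U_1)\nu_k$.

Draw the $\nu_k$ independently from $N(0,\sigma_k^4)$. Then $E\sum_k\nu_k^2/\sigma_k^2=1$, so A1–A3 hold for almost every $\nu$. Given the loadings, the data depend on $\nu$ only through the donors' values $\sum_k\lambda_k(U_j)\nu_k$.

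At sample size $\ell$, condition on the data, the loadings, and $\nu$ outside block $\ell$. Condition also on the projection of block $\ell$ of $\nu$ on the span of the donors' loadings in that block. Then $\bar\tau$ is normal with standard deviation $2^{-\ell}\chi/(2J_\ell)$, where $\chi^2$ is chi-squared with $J_\ell$ degrees of freedom. Hence
$$\Pr(\sqrt{n_\ell}\,|\tilde\tau-\bar\tau|\le\ell)\le C\ell\,2^\ell\sqrt{J_\ell/n_\ell}\le C\ell\,2^{-\ell}.$$
These bounds are summable. For almost every $\nu$, the corresponding probabilities given $\nu$ therefore tend to zero. ∎

## A.2. Proof of Theorem 2

Let the loading vectors $\lambda_i$ be uniform on the sphere of radius $\sqrt6$ in $\mathbb R^6$. Let the factors be independent over time, $N(0,I)$ before treatment and $N(\nu,I)$ after it, and let the shocks be standard white noise.

Put $b=\lambda_1-\sum_j\hat w_j\lambda_j$, whose law does not depend on $\nu$. Then
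$$\lambda_1'b\ge\min_j|\lambda_1-\lambda_j|^2/2,\qquad \Pr(\min_j|\lambda_1-\lambda_j|\le x)\le CJx^5.$$
So $|b|\ge J^{-2/5}/\log J$ with probability tending to one. For some coordinate $k$, along a subsequence, $|b_k|\ge J^{-2/5}/(3\log J)$ with probability at least $1/7$.

Take $\nu$ to be the $k$th basis vector. Given the types and the pre-treatment data, $\tilde\tau-\bar\tau$ is normal with mean $b_k$. Its absolute value is thus at least $|b_k|$ with probability at least $1/2$. Since $\sqrt nJ^{-2/5}/\log J\to\infty$, the claim follows. ∎

## A.3. Derivations for the Bayesian Model

**Conventions.** Write $T=T_0$ and $\zeta=J/(nN)$. By passing to subsequences we may assume that $T_1\to\infty$ or that $T_1$ is constant. A4 gives
$$1/T=O(\zeta),\qquad \zeta\le1/n,\qquad T_1^{-2}=o(\zeta)\ \text{ if }T_1\to\infty,\qquad \zeta\asymp1\ \text{ if }T_1\text{ is constant}.\tag{A.1}$$
Since $P_1\ll P$, events whose probability vanishes when $P_1=P$ also have vanishing probability under $P_1$. We therefore take $P_1=P$, so the units are exchangeable.

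Post-treatment outcomes enter only through their average. We project every path on the span of the pre-treatment coordinates and the post-treatment indicator $u$, and use orthonormal coordinates on this space of dimension $T+1$. The compressed matrix $\Gamma_f$ is linear in $f$, with spectrum between $\inf f$ and $\sup f$. Now $\mathcal A=\{a:u'a=1\}$, and
$$V(h)=1/(u'C_h^{-1}u),\qquad a_h=V(h)C_h^{-1}u.$$

Write $X=M+Z$ and $y=m_1+z_1$ for the factor and shock components, with columns $m_j$ and $z_j$. Let $R_h$ be the inverse of the pre-treatment block of $C_h$, padded with zeros. It differs from $C_h^{-1}$ by a rank-one matrix of bounded norm. The norm $\sqrt s\|Z\|_{op}$ has bounded moments of every order. This follows by comparison with a matrix of independent $N(0,B)$ entries.

**The effective spectral density.** For $h\in\mathcal H$, let $g_h$ solve
$$g=h+s\sum_j\frac{f_j}{1+e_j(g)}.\tag{A.2}$$
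On $\{g\ge1/(2B)\}$ we have
$$0\le e_j(g)\le2\kappa B^2<1,\qquad |e_j(g)-e_j(g')|\le4\kappa B^3|g-g'|_\infty.$$
The right side of (A.2) is therefore a contraction, with constant $4\kappa^2B^4<1$. So $g_h$ is unique and lies in $\mathcal F(3B)$. It is Lipschitz in $h$, and smooth along segments by the implicit function theorem.

The same argument gives a unique $g_*$ in (2). Substitution shows that $g_{h_*}=g_*$. Moreover $h_*\ge1/B-\kappa B>1/(2B)$ and $\|h_*\|\le(1+\kappa)B<2B$. Thus $h_*+tf_1\in\mathcal H$ for $|t|$ below a positive constant.

**Lemma A.1 (Balance).** *Let $d_M=\sum_k\min(1,s\varsigma_k^2)$, where the $\varsigma_k$ are the singular values of $M$. Then $d_M=o_p(TJ/N)$. For each fixed $c>0$, uniformly in $g\in\mathcal F(3B)$,*
$$\Psi_g(c):=\min_{a\in\mathcal A}\{a'\Gamma_ga+cs|M'a|^2\}=v(g)+o_p(\zeta).$$

*Proof.* The pre-treatment rows of $M$ form a matrix of rank at most $K$ plus a remainder. The remainder has expected squared Frobenius norm $TJ\sum_{k>K}\sigma_k^2$. So $Ed_M\le K+1+sTJ\sum_{k>K}\sigma_k^2$, and letting $K\to\infty$ slowly proves the first claim.

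We use two facts. First, if $a$ depends only on the factors, then in the original time coordinates
$$E[|M'a|^2\mid F]=J\Big|\sum_ta_tF_t\Big|^2.\tag{A.3}$$
Second, let $D\in\ell^2$ satisfy $|D|=O_p(n^{-1/2})$. For fixed $K$ and $t\le T$, put $\gamma_t^K=T^{-1}\sum_{k\le K}F_{tk}D_k/\sigma_k^2$. The ergodic theorem in $\ell^2$ gives
$$|\gamma^K|^2=O_p\Big(\frac1{nT}\Big),\qquad\Big|D-\sum_t\gamma^K_tF_t\Big|\le|D_{>K}|+o_p(n^{-1/2}),\tag{A.4}$$
where $D_{>K}$ consists of the coordinates beyond $K$.

*Constant $T_1$.* Clearly $\Psi_g(c)\ge v_0(g)=v(g)+o(1)$. Since $v_0(g)$ decreases to a limit as $T$ grows, some contrast $a$ with a fixed number of nonzero entries has $a'\Gamma_ga\le v_0(g)+\varepsilon$. Apply (A.4) to $D=\sum_ta_tF_t$ and subtract $\gamma^K$ from $a$. The quadratic form changes by $o_p(1)$. By (A.3), the penalty is arbitrarily small in probability for large $K$. A change of $\varepsilon$ in $|g|_\infty$-distance multiplies both sides by $1+O(\varepsilon)$, so a finite net gives uniformity.

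*Diverging $T_1$.* Let $-\gamma$ be the pre-treatment part of $a$. Summability of $|l||c_l(g)|$ gives
$$a'\Gamma_ga=\frac{g(0)}{T_1}+\gamma'\Gamma_g^\circ\gamma+O\Big(\frac{|\gamma|}{T_1}+\frac1{T_1^2}\Big).$$
In particular $v_0(g)=g(0)/T_1+O(T_1^{-2})$. Let $M_0$ be the pre-treatment rows of $M$, and let $\bar m$ be the vector of post-treatment averages of the donors' factor components. By (A.1) and $|\gamma|/T_1\le\varepsilon|\gamma|^2+\varepsilon^{-1}T_1^{-2}$, it suffices to show
$$\Psi^\circ:=\min_\gamma\{\gamma'\Gamma^\circ_g\gamma+cs|\bar m-M_0'\gamma|^2\}=\Omega(g)/T+o_p(\zeta).$$
By the same net argument, we may fix $g$.

For the upper bound, let $\rho_g$ attain $\Omega(g)$. Choose a bounded function $\tilde\rho$ of finitely many $F_t$ that is within $\varepsilon$ of $\rho_g$ in $L^2$. Let $\rho$ be $\tilde\rho$ plus the projection of $\rho_g-\tilde\rho$ on the closed span of the coordinates of $F_0$. Then $E[\rho F_0]=\nu$ and $\|\rho-\rho_g\|_{L^2}\le\varepsilon$. Also $E[\rho^2|F_0|^2]<\infty$, by A1(b).

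Put $\gamma_t=\mathsf S^t\rho/T$. By the ergodic theorem, $T\gamma'\Gamma_g^\circ\gamma\to E[\rho A_g\rho]\le\Omega(g)+C\varepsilon$. The vector
$$D=T_1^{-1}\sum_{t>T}F_t-\sum_{t\le T}\gamma_tF_t$$
has mean zero. Summable maximal correlations, applied to each coordinate, give $E|D|^2=O(1/n)$ and $E|D_{>K}|^2\le\varepsilon_K/n$ with $\varepsilon_K\to0$. Use $\gamma+\gamma^K$ as the trial vector. By (A.4), the quadratic form changes by $o_p(1/T)$. By (A.3), the penalty is $O_p(\varepsilon_K\zeta)+o_p(\zeta)$, with the first term controlled uniformly in $K$. Let $K\to\infty$ and then $\varepsilon\to0$.

For the lower bound, completing squares gives, for any $d\in\mathbb R^J$,
$$\Psi^\circ\ge2d'\bar m-(M_0d)'(\Gamma_g^\circ)^{-1}M_0d-|d|^2/(cs).$$
Take $d_j=b(U_j)/(JT)$ with $b$ bounded, and put $\theta_k=E[b(U)\lambda_k(U)]$. Then $|d|^2/s=O(N/(JT^2))=o(1/T)$. Given the factors, $T(M_0d)_t$ has mean $\theta'F_t$ and variance at most $C|F_t|^2/J$. Similarly, $Td'\bar m\to\theta'\nu$ in probability.

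The inverse of a compression of a positive operator is at most the compression of its inverse, so $(\Gamma_g^\circ)^{-1}\preceq\Gamma^\circ_{1/g}$. Approximating $1/g$ uniformly by trigonometric polynomials and using the ergodic theorem, we obtain
$$T\Psi^\circ\ge2\theta'\nu-E[(\theta'F_0)A_g^{-1}(\theta'F_0)]-o_p(1).$$
The vectors $\theta$ obtained from bounded $b$ are dense in $\ell^2$. By Hilbert space duality, the supremum over $\theta$ of the nonrandom part of the right side is $\Omega(g)$. ∎

For the next lemma, fix $h\in\mathcal H$ and condition on the types and factors. Define
$$L=\begin{pmatrix}\Gamma_h&\sqrt sX\\ \sqrt sX'&-I\end{pmatrix},\qquad G=L^{-1}.$$
The upper left block of $G$ is $C_h^{-1}$. The diagonal entries $G_{jj}$ of its lower right block lie in $[-1,0]$. Put
$$\bar g=h+s\sum_jf_jE|G_{jj}|\in\mathcal F(3B),\qquad \bar e_j=sE\operatorname{tr}(\Gamma_{f_j}C_h^{-1})\in[0,1],\qquad \bar D=\operatorname{diag}(1+\bar e_j),$$
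$$\bar L=\begin{pmatrix}\Gamma_{\bar g}&\sqrt sM\\ \sqrt sM'&-\bar D\end{pmatrix},\qquad\bar G=\bar L^{-1}.$$

**Lemma A.2 (Deterministic equivalent).** *For vectors $p,q$ that depend only on the types and factors,*
$$E|p'(G-\bar G)q|^2\le CN^{-1}|\bar Gp|^2|\bar Gq|^2,$$
*where $C$ depends only on $B$ and $\kappa$.*

*Proof.* Changing the sign of the lower block row of $L$ or $\bar L$ gives a matrix whose symmetric part is at least $I/(2B)$. Hence $\|G\|_{op},\|\bar G\|_{op}\le2B$. The identity $G=\bar G-G(L-\bar L)\bar G$ then yields
$$|Gq|\le C(1+\sqrt s\|Z\|_{op})|\bar Gq|.\tag{A.5}$$
The gradient of $p'Gq$ with respect to $Z$ has Frobenius norm at most $2\sqrt s|Gp||Gq|$. The Gaussian Poincaré inequality and (A.5) give the required bound for the variance. In particular, every $G_{jj}$ and every $s\operatorname{tr}(\Gamma_{f_j}C_h^{-1})$ has standard deviation $O(N^{-1/2})$.

For the mean, let $W$ be the symmetric matrix with off-diagonal block $\sqrt sZ$ and zero diagonal blocks. Gaussian integration by parts gives
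$$E[WG]=-E[(\mathcal S+\mathcal O)G].$$
Here $\mathcal S$ is block diagonal, with blocks $s\sum_jG_{jj}\Gamma_{f_j}$ and $\operatorname{diag}\{s\operatorname{tr}(\Gamma_{f_j}C_h^{-1})\}$. The matrix $\mathcal O$ is symmetric and block off-diagonal. The $j$th column of its upper right block is $s\Gamma_{f_j}$ times the corresponding column of $G$. Thus $\|\mathcal O\|_{op}\le sB\|G\|_F\le CN^{-1/2}$.

By construction, $L-\bar L=W+E\mathcal S$. Therefore
$$E[p'(\bar G-G)q]=E[(\bar Gp)'(E\mathcal S-\mathcal S-\mathcal O)Gq].$$
The standard deviation bounds give $E|(\mathcal S-E\mathcal S)x|^2\le C|x|^2/N$ for every nonrandom $x$. Cauchy–Schwarz and (A.5) finish the proof. ∎

**Lemma A.3 (Fixed spectral density).** *For each fixed $h\in\mathcal H$:*

1. $\operatorname{tr}(AR_h)=\operatorname{tr}\{A(\Gamma^\circ_{g_h})^{-1}\}+o_p(T)$ *for any $T\times T$ matrix $A$ of bounded norm that depends only on the types.*
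2. $V(h)=v(g_h)(1+o_p(1))$.
3. $|M'a_h|^2=o_p(J/n)$ *and* $\mu'X'a_h=o_p(n^{-1/2})$.
4. $|a_h^{pre}|^2+s|X'a_h|^2=O_p(\zeta)$, *where $a_h^{pre}$ is the pre-treatment part of $a_h$.*

*Proof.* The upper left block of $\bar G$ is $H=(\Gamma_{\bar g}+sM\bar D^{-1}M')^{-1}$. We have $\bar G(x,0)=(Hx,\sqrt s\bar D^{-1}M'Hx)$, so
$$|\bar G(x,0)|^2\le Cx'Hx.\tag{A.6}$$
A singular value decomposition of $\Gamma_{\bar g}^{-1/2}M\bar D^{-1/2}$ shows that three quantities are $O(d_M)$:

- the trace norm of $H-\Gamma_{\bar g}^{-1}$;
- the trace norm of the lower right block of $\bar G$ plus $\bar D^{-1}$;
- $s\operatorname{tr}(M'HM)$.

*Statement 1.* Sum Lemma A.2 over basis vectors and use these bounds with $d_M=o_p(TJ/N)$. This gives
$$\max_j|\bar e_j-e_j(\bar g)|=o_p(1),\qquad s\sum_j\big|E|G_{jj}|-(1+\bar e_j)^{-1}\big|=o_p(1).$$
So $\bar g$ solves (A.2) up to $o_p(1)$ in the supremum norm. By contraction, $|\bar g-g_h|_\infty=o_p(1)$. The same summation gives statement 1.

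*Statement 2.* Put $\bar V=1/(u'Hu)$ and $\bar a=\bar VHu$. The vector $\bar a$ minimizes $a'H^{-1}a$ over $\mathcal A$, and $I\preceq\bar D\preceq2I$. Hence
$$\Psi_{\bar g}(1/4)+\tfrac14s|M'\bar a|^2\le\bar V\le\Psi_{\bar g}(1).$$
Lemma A.1 gives $\bar V=v(\bar g)+o_p(\zeta)$ and $s|M'\bar a|^2=o_p(\zeta)$. Lemma A.2 with $p=q=(u,0)$, together with (A.6), gives $V(h)/\bar V\to1$ in probability.

*Statement 3.* Apply Lemma A.2 with $q=(u,0)$ and $p=(\sqrt sm_j,0)$, and sum over $j$. By (A.6),
$$E\big[s|M'(C_h^{-1}-H)u|^2\big]\le Cd_M/(N\bar V).$$
Thus $s|M'a_h|^2=o_p(\zeta)+O_p(d_M/(nN))=o_p(\zeta)$, and $\zeta/s=J/(\kappa n)$.

The lower block of $G(u,0)$ is $\sqrt sX'C_h^{-1}u$. Taking $p=(0,\mu)$ therefore gives
$$|\mu'X'a_h|=O_p(|\mu|\,|M'\bar a|)+O_p(|\mu|n^{-1/2})=o_p(n^{-1/2}).$$

*Statement 4.* Let $b$ attain $\Psi_h(2)$. It depends only on the types and factors, and $|b|^2=O_p(1/n)$. Hence
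$$V(h)\le\Psi_h(2)+2s|Z'b|^2=v_0(h)+O_p(\zeta).$$
Let $a^0$ attain $v_0(h)$. Its pre-treatment part has norm $O(1/T_1)$, and
$$V(h)=v_0(h)+(a_h-a^0)'\Gamma_h(a_h-a^0)+s|X'a_h|^2.$$
Statement 4 follows from (A.1). ∎

The posterior for $h$ depends on $z_1$, so we need bounds that are uniform in $h$. Put $|\delta|_*^2=\sum_{l\ge0}(1+l)^3c_l(\delta)^2$. This norm dominates the supremum norm up to a constant. The set $\mathcal H$ is convex and compact in it.

**Lemma A.4 (Lipschitz bound).** *There are fixed $h_1,\dots,h_{k_0}\in\mathcal H$ and positive semidefinite matrices $K_k$, depending only on $XX'$, with $\operatorname{tr}K_k=O_p(\zeta)$ and the following property. For all vectors $\xi$ and all $h,h'\in\mathcal H$,*
$$|\xi'(a_h-a_{h'})|\le|h-h'|_*\Lambda(\xi),\qquad\Lambda(\xi)^2=\sum_k\xi'R_{h_k}K_kR_{h_k}\xi.$$

*Proof.* Fix $h\in\mathcal H$. The first-order conditions give $a_{h+\delta}=a_h-R_h\Gamma_\delta a_{h+\delta}$. For small $|\delta|_*$ it follows that
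$$a_{h+\delta}=\sum_{p\ge0}(-R_h\Gamma_\delta)^pa_h.$$
Write $\Gamma_\delta=\sum_{l\ge0}c_l(\delta)S_l$, where $\|S_l\|_{op}\le2$. For a multi-index $\mathbf l=(l_1,\dots,l_p)$, let $x_{\mathbf l}$ be the pre-treatment part of $(-1)^pS_{l_1}R_h\cdots R_hS_{l_p}a_h$. The matrix $S_l$ moves at most $l$ post-treatment entries into the pre-treatment period. Therefore
$$|x_{\mathbf l}|\le C^p\big(|a_h^{pre}|+\sqrt{l_p}/T_1\big).$$

Put $\omega_{\mathbf l}=\prod_i(1+l_i)^{3/2}$, and fix a small constant $\varepsilon_0$. Then $\xi'(a_{h+\delta}-a_h)$ is the inner product, over all multi-indices of length $p\ge1$, of
$$\varepsilon_0^{-p}\omega_{\mathbf l}\prod_ic_{l_i}(\delta)\qquad\text{and}\qquad\varepsilon_0^p\omega_{\mathbf l}^{-1}\xi'R_hx_{\mathbf l}.$$
The first sequence is a Lipschitz function of $\delta$, with values in $\ell^2$, on the ball $|\delta|_*\le\varepsilon_0/2$. The second has squared norm $\xi'R_hKR_h\xi$, where $K=\sum_{\mathbf l}\varepsilon_0^{2p}\omega_{\mathbf l}^{-2}x_{\mathbf l}x_{\mathbf l}'$.

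Since $\sum_l(1+l)^{-2}<\infty$, for small $\varepsilon_0$ we have $\operatorname{tr}K\le C(|a_h^{pre}|^2+T_1^{-2})$. This is $O_p(\zeta)$ by Lemma A.3. Cover $\mathcal H$ by finitely many open balls of radius $\varepsilon_0/2$, absorb the Lipschitz constant into $K$, and use convexity. ∎

**Lemma A.5 (Negligible bias).** *Uniformly in $h\in\mathcal H$,*
$$m_1'R_hm_1=o_p(T),\qquad\hat\tau_h-\bar\tau=a_h'z_1+o_p(n^{-1/2}).$$
*Moreover, $\Lambda(z_1)=O_p(n^{-1/2})$.*

*Proof.* A superscript $+$ denotes quantities computed with all $J+1$ untreated paths as columns, keeping the same $s$. Lemmas A.1–A.4 apply to this system, which is symmetric in the units. We use the following fact: for exchangeable nonnegative variables, the first exceeds $x$ times their average with probability at most $1/x$.

We have $M^+M^{+\prime}\preceq2X^+X^{+\prime}+2\|Z^+\|_{op}^2I$. It follows that $s\sum_im_i'R_h^+m_i=O_p(d_M^+)$, and exchangeability gives $m_1'R_h^+m_1=o_p(T)$. Also
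$$R_h\preceq(1+sy'R_hy)R_h^+,\qquad sy'R_hy=O_p(1).$$
This proves the first claim. It is uniform because all the $R_h$ lie within constant multiples of each other.

Next, $\|X^{+\prime}R_h^+\|_{op}$ and $\|M^{+\prime}R_h^+\|_{op}$ are $O_p(s^{-1/2})$. The sums over units of $\Lambda^+(m_i)^2$ and of $\Lambda^+(m_i+z_i)^2$ are therefore $O_p(\zeta/s)=O_p(J/n)$. By exchangeability, $\Lambda^+(m_1)$ and $\Lambda^+(y)$ are $O_p(n^{-1/2})$.

For fixed $h$, statements 3 and 4 of Lemma A.3 and exchangeability give
$$m_1'a_h^+=o_p(n^{-1/2}),\qquad y'a_h^+=O_p(n^{-1/2}).$$
Lemma A.4 and compactness make both bounds uniform in $h$. Comparing first-order conditions gives $a_h=a_h^++sR_hy\,(y'a_h^+)$. Hence
$$m_1'a_h=m_1'a_h^++(sm_1'R_hy)(y'a_h^+)=o_p(n^{-1/2})$$
uniformly, because $(sm_1'R_hy)^2\le(sm_1'R_hm_1)(sy'R_hy)=o_p(1)$.

We also have $|R_hX\mu|^2\le C|\mu|^2/s$, so $\Lambda(X\mu)=O_p(n^{-1/2})$. The bound $\mu'X'a_h=o_p(n^{-1/2})$ of Lemma A.3 is thus uniform as well. Now (1) gives the second claim.

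Finally, given $\mathcal G$, the vector $z_1$ is $N(0,\Gamma_{f_1})$. Hence $E[\Lambda(z_1)^2\mid\mathcal G]\le C\sum_k\operatorname{tr}K_k=O_p(1/n)$. ∎

## A.4. Proof of Theorem 3

We prove concentration in the stronger norm $|\cdot|_*$. Up to a constant, $-2/T$ times the log marginal likelihood is
$$\ell(h)=T^{-1}\{\log\det C_h^\circ+(y-X\mu)'R_h(y-X\mu)\},$$
where $C_h^\circ$ is the pre-treatment block of $C_h$. Put $P_h=(\Gamma^\circ_{g_h})^{-1}$ and $\phi(e)=\log(1+e)-e/(1+e)$. For positive definite $P$ define
$$\mathcal L(P)=T^{-1}\Big\{-\log\det P+\operatorname{tr}(\Gamma^\circ_{f_1}P)+\sum_j\phi\big(s\operatorname{tr}(\Gamma^\circ_{f_j}P)\big)\Big\}.$$

*Approximation of the likelihood.* We have $m_1'R_hm_1=o_p(T)$ and $\mu'X'R_hX\mu\le|\mu|^2/s=o(T)$. The quadratic form in $\ell$ is therefore $z_1'R_hz_1+o_p(T)$. Its conditional variance bound $\operatorname{Var}(z_1'R_hz_1\mid\mathcal G)=O(T)$ and Lemma A.3 show that it equals $\operatorname{tr}(\Gamma^\circ_{f_1}P_h)+o_p(T)$.

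Next move $h$ in a direction $\delta$, and write $e_j=e_j(g_h)$. Differentiating (A.2) gives $\dot g=\delta-s\sum_jf_j\dot e_j/(1+e_j)^2$. Since $\phi'(e)=e/(1+e)^2$, the terms in $\dot e_j$ cancel in the derivative of $-\log\det P_h+\sum_j\phi(e_j)$. That derivative equals $\operatorname{tr}(\Gamma_\delta^\circ P_h)$.

The derivative of $\log\det C_h^\circ$ is $\operatorname{tr}(\Gamma_\delta^\circ R_h)$. By Lemma A.3, the two derivatives differ by $o_p(T)$, and both are $O(T)$. Integrating from a fixed $h_0\in\mathcal H$ gives
$$\ell(h)-\ell(h_0)=\mathcal L(P_h)-\mathcal L(P_{h_0})+o_p(1).\tag{A.7}$$
Both sides are Lipschitz in the supremum norm with $O_p(1)$ constants, so (A.7) is uniform over $\mathcal H$.

*The minimizer.* On the convex set $\{0\prec P\preceq2BI\}$, every argument of $\phi$ is below one. There $\phi''(e)=(1-e)/(1+e)^3\ge0$. Thus $T\mathcal L$ is strongly convex in the Frobenius norm. By (2), its gradient at $P_{h_*}$ is
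$$-\Gamma^\circ_{g_*}+\Gamma^\circ_{f_1}+s\sum_j\phi'(e_j(g_*))\Gamma^\circ_{f_j}=0.$$
Solving (A.2) for $h$ shows that $\|\Gamma^\circ_{h-h_*}\|_F\le C\|P_h-P_{h_*}\|_F$. Consequently
$$\mathcal L(P_h)-\mathcal L(P_{h_*})\ge cT^{-1}\|\Gamma^\circ_{h-h_*}\|_F^2\ge c\sum_{0\le l\le T/2}c_l(h-h_*)^2/2.$$
Since $\|h-h_*\|\le4B$, for large $T$ the right side exceeds a constant $c_\varepsilon>0$ whenever $|h-h_*|_*>\varepsilon$.

*Concentration.* On a supremum-norm ball of small fixed radius around $h_*$, the left side is at most $c_\varepsilon/2$. By B2 and compactness, the prior mass of such a ball is bounded below uniformly over its center in $\mathcal H$. Bayes' rule and (A.7) give
$$\Pi(|h-h_*|_*>\varepsilon\mid\text{data})\le C_\varepsilon\exp\{-T(c_\varepsilon/4-o_p(1))\}\overset p\to0.\qquad∎$$

## A.5. Proof of Theorem 4 and Corollary 4.1

*Statement 1.* If $|h-h'|_\infty\le\varepsilon$, then $V(h)/V(h')$ and $v(g_h)/v(g_{h'})$ are $1+O(\varepsilon)$. A finite net and Lemma A.3 therefore give
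$$\sup_{h\in\mathcal H}|V(h)/v(g_h)-1|=o_p(1).\tag{A.8}$$
With Lemmas A.4 and A.5, this yields, uniformly in $h$,
$$\sqrt n|\hat\tau_h-\hat\tau_{h_*}|+|V(h)/v_*-1|\le O_p(1)|h-h_*|_*+o_p(1).$$
By Section A.4 and the boundedness of $\mathcal H$, the posterior mean of $|h-h_*|_*$ tends to zero in probability. Hence $\hat\tau=\hat\tau_{h_*}+o_p(n^{-1/2})$.

The posterior of $\bar\tau$ is the mixture of the laws $N(\hat\tau_h,V(h))$. The total variation distance from each of them to $N(\hat\tau_{h_*},v_*)$ is at most a constant times the left side of the last display. Averaging over the posterior proves statement 1.

*Statement 2.* Put $a_*=a_{h_*}$, which is $\mathcal G$-measurable. By Lemma A.5,
$$\hat\tau-\bar\tau=a_*'z_1+o_p(n^{-1/2}).$$
Given $\mathcal G$, the leading term is exactly $N(0,a_*'\Gamma_{f_1}a_*)$. It remains to identify this variance.

Write $e_j=e_j(g_*)$ and note that $e_j((1+t)g_*)=e_j/(1+t)$. Insert $g=(1+t)g_*$ and $h=h_*+tf_1$ into the right side of (A.2). The result is
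$$g_*+t\Big\{f_1+s\sum_j\frac{e_jf_j}{(1+e_j)^2}\Big\}+O(t^2)=(1+t)g_*+O(t^2),$$
where the equality is the first equation in (2). By contraction, $g_{h_*+tf_1}=(1+t)g_*+O(t^2)$ in the supremum norm. Monotonicity and homogeneity of $v$, together with (A.8), give
$$V(h_*+tf_1)=\{1+t+O(t^2)+o_p(1)\}v_*.$$
Using $a_*$ as a trial vector in the minimum that defines $V$ gives
$$V(h_*+tf_1)\le V(h_*)+t\,a_*'\Gamma_{f_1}a_*.$$
This holds for small $t$ of both signs. Divide by $|t|v_*$, let the sample size grow, and then let $t\to0$ from each side. We obtain $a_*'\Gamma_{f_1}a_*/v_*\to1$ in probability, which proves statement 2.

*Statement 3.* Since $g_*\ge f_1\ge1/B$, we have $e_j\le sTB^2$. By (2),
$$f_1\le g_*\le f_1+s^2JTB^3\le f_1\big(1+\kappa^2B^4JT/N^2\big).$$
Apply monotonicity and homogeneity of $v$, and use $\kappa^2B^4<1/4$ and $JT/N^2\le1/4$.

*Corollary 4.1.* By statement 1, the endpoints of the credible interval are $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{v_*}+o_p(n^{-1/2})$. Statement 2 gives the conditional coverage, and bounded convergence gives the unconditional coverage. If $J/T_0$ tends to zero or infinity, then $JT_0/N^2\to0$, and statement 3 gives the claim about length. ∎
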